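\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal convergence of fully-corrective kernel herding\\
by sampling from the negative gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully-corrective kernel quadrature rule uses the convex weights that minimize the worst-case error on its nodes. Tsuji and Tanaka bounded this error by the square root of the interpolation error, assuming that every weight is positive, and left the rate of a fully-corrective algorithm open. In this paper, we study fully-corrective kernel herding in which each new node is drawn from the target measure, reweighted by the positive part of the herding criterion. We prove that $n\ge Cm$ iterations give an error of at most $r_m/\sqrt m$ with probability at least $1-2e^{-n/16}$. Here $r_m$ is the interpolation error of the best $m$ nodes and $C$ is an absolute constant. The bound holds for every continuous kernel on a compact set and every probability measure, has no logarithmic loss, and needs no assumption on the weights. It gives the optimal rate $n^{-s/d}$ in Sobolev spaces for arbitrary targets, the optimal bound in terms of eigenvalues, and an exact rule after $O(m)$ iterations for kernels of rank $m$. The same estimate holds for fully-corrective gradient approximation.
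\end{abstract}

\section{Introduction}
\subsection{Kernel quadrature with convex weights}
Integrals with respect to a probability measure $\mu$ must often be computed from few evaluations of the integrand. Kernel quadrature seeks a rule
\[
\int_\Omega f\dd\mu\approx\sum_{i=1}^n\omega_if(x_i)
\]
that is accurate on the unit ball of a reproducing kernel Hilbert space (RKHS) $\HK$. The weights are called convex if they are nonnegative and sum to one. Such a rule is stable and is itself a probability measure.

Kernel herding \cite{W09,CWS10} builds convex rules one node at a time and is an instance of the Frank--Wolfe method \cite{BLO12}. Its fully-corrective version re-optimizes all weights in each iteration. This version and its relatives converge quickly in experiments \cite{BLO12,TT21,TTP22}, but the general guarantee for them is the Monte Carlo rate $O(n^{-1/2})$.

Tsuji and Tanaka \cite[Section 4]{TT21} explained part of this gap. Let $e(X)$ be the error of the best convex weights on a node set $X$, and let $r(X)$ be the worst-case uniform error of kernel interpolation on $X$. They proved
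\begin{equation}\label{eq:TT}
e(X)\le\sqrt{C_K\,r(X)},
\end{equation}
provided that $\HK$ contains the constants and all the optimal weights are positive. For a Sobolev space of smoothness $s>d/2$ on a $d$-dimensional domain, this gives $n^{-s/(2d)+1/4}$, whereas the optimal rate is $n^{-s/d}$. They asked for a sharper bound and for an analysis of nodes generated by an algorithm.

Three lines of work are close to this question. First, convex rules with fast rates can be constructed by recombination from a low-rank approximation of the kernel \cite{HOL22,HOL23}. For the best convex weights on $n$ independent samples from $\mu$, Hayakawa \cite{H26} proved the bound $O((\sum_{j>m}\lambda_j)^{1/2}+m/n)$, where $\lambda_j$ are the eigenvalues of the kernel. Second, Neumayer, Sch\"afer and Ullrich \cite{NSU26} showed that there are positive rules with $O(m)$ nodes and error at most
\begin{equation}\label{eq:NSU}
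\Big(\frac1m\sum_{j>m}\lambda_j\Big)^{1/2},
\end{equation}
which is optimal among bounds that depend only on the eigenvalues. Their construction draws $O(m\log m)$ points from a density built from the eigenfunctions and their Lewis density, and then compresses the sample. Third, fast rates are known for sequential methods with \emph{signed} weights. These include randomly pivoted Cholesky \cite{EM23} and the greedy rules analyzed by Karvonen and Santin \cite{KS26}, who build on \cite{LS24}.

\subsection{Contributions of this study}
We show that a single change to fully-corrective kernel herding gives optimal bounds for general kernels and measures.

\begin{description}
\item[Section 3] We replace the maximization of the herding criterion by one random draw, with density proportional to its positive part. The resulting algorithm has no parameters and produces nested nodes. We make the same change in the fully-corrective gradient approximation of \cite{TT21}.
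\item[Section 4] We prove that the error $e_n$ after $n\ge Cm$ iterations satisfies
\begin{equation}\label{eq:intro}
e_n\le\frac{R_m}{\sqrt m}\le\frac1{\sqrt m}\inf_{|Z|\le m}r(Z)
\end{equation}
with probability at least $1-2e^{-n/16}$. Here $R_m$ is the average width defined in \eqref{eq:width}. We then derive rates for specific kernels.
\end{description}

The gains over earlier results are the following.
\begin{itemize}
\item Compared with \eqref{eq:TT}, the bound \eqref{eq:intro} removes the square root, gains a factor $m^{-1/2}$, and drops both hypotheses. It applies to nodes that the algorithm finds itself, at the price of a constant factor in their number.
\item The optimal bound \eqref{eq:NSU} is attained by a herding iteration, without spectral information, logarithmic oversampling or compression. The existence of rules with this accuracy is due to \cite{NSU26}.
\item For Sobolev kernels the rate is $n^{-s/d}$ for every target measure on a compact set. It improves automatically, to the optimal order, for regular measures of lower dimension.
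\end{itemize}
The change in the selection rule is needed, since \eqref{eq:intro} is false for the maximization rule (Example~\ref{ex:circle}). The constant $C$ given by our proof is very large, so the results concern orders of convergence.

\section{Mathematical background}
\subsection{Problem setting}
Let $(\Omega,\mu)$ be a probability space and $K$ a measurable positive semidefinite kernel. Throughout, we assume that $\HK$ is separable and that $\int\sqrt{K(x,x)}\dd\mu<\infty$. Both conditions hold for a continuous kernel on a compact subset of $\R^d$. We write $\|\cdot\|_1$ for the norm of $L^1(\mu)$ and $f^+=\max\{f,0\}$.

The embedding $\mu_K=\int K(x,\cdot)\dd\mu(x)$ satisfies $\int f\dd\mu=\langle f,\mu_K\rangle_K$ for $f\in\HK$. We identify a rule with $\nu=\sum_i\omega_iK(x_i,\cdot)$. Its worst-case error is $\|\mu_K-\nu\|_K$.

For a finite-dimensional subspace $U\subset\HK$, let
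\[
P_U(x)=\operatorname{dist}(K(x,\cdot),U)=\sup\{|q(x)|:q\perp U,\ \|q\|_K\le1\}.
\]
If $(\psi_i)$ is an orthonormal basis of $U^\perp$, then $P_U^2=\sum_i\psi_i^2$. We define
\begin{equation}\label{eq:width}
R_m=\inf_{\dim U\le m}\int P_U\dd\mu .
\end{equation}
By dominated convergence, $R_m\to0$. We use three upper bounds for $R_m$.
\begin{enumerate}
\item[(R1)] Let $s_{f,Z}$ be the kernel interpolant on a set $Z$ of at most $m$ points, and let $r(Z)=\sup_{\|f\|_K\le1}\|f-s_{f,Z}\|_\infty$. Then $R_m\le r(Z)$, because $r(Z)=\sup_xP_U(x)$ for $U=\operatorname{span}\{K(z,\cdot):z\in Z\}$.
\item[(R2)] Suppose that $\int K(x,x)\dd\mu<\infty$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int K(x,\cdot)\otimes K(x,\cdot)\dd\mu$. Taking the span of the first $m$ eigenvectors and using the Cauchy--Schwarz inequality gives $R_m\le(\sum_{j>m}\lambda_j)^{1/2}$.
\item[(R3)] If $K=K_0+K_1$ is a sum of positive semidefinite kernels and $K_0$ has rank at most $m$, then $R_m\le\sup_x\sqrt{K_1(x,x)}$. To see this, identify $\HK$ with the closed span of the vectors $(K_0(x,\cdot),K_1(x,\cdot))$ in $\mathcal H_{K_0}\oplus\mathcal H_{K_1}$, and let $U$ be the projection of $\mathcal H_{K_0}\oplus\{0\}$ onto that span.
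\end{enumerate}

\subsection{Fully-corrective kernel herding}
For a finite set $X\subset\Omega$, the fully-corrective rule $\nu_X$ is the point of $\operatorname{conv}\{K(x,\cdot):x\in X\}$ nearest to $\mu_K$. Its error is $e(X)=\|\mu_K-\nu_X\|_K$. The negative gradient of $\frac12\|\mu_K-\nu\|_K^2$ at $\nu_X$ is $\mu_K-\nu_X$. Pairing it with the vertex directions gives the \emph{herding criterion}
\[
f_X(x)=\langle\mu_K-\nu_X,\,K(x,\cdot)-\nu_X\rangle_K .
\]
The usual algorithm adds a maximizer of $f_X$ to $X$. The optimality condition for the projection and the definition of $\mu_K$ give
\begin{equation}\label{eq:kkt}
f_X\le0\ \text{ on }X,\qquad\int f_X\dd\mu=e(X)^2 .
\end{equation}

\begin{remark}\label{rem:fixed}
Under the hypotheses of \eqref{eq:TT}, the square root can be removed by an elementary argument. Let $\kappa=\sup_x\sqrt{K(x,x)}$. Since $\sum_i\omega_if_X(x_i)=0$, positivity of all weights forces $f_X=0$ on $X$. Hence $|f_X|\le r(X)\|f_X\|_K$. Moreover, $\|f_X\|_K\le(1+\kappa\|\mathbf 1\|_K)e(X)$, so \eqref{eq:kkt} yields
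\[
e(X)\le(1+\kappa\|\mathbf 1\|_K)\,r(X).
\]
The difficulty in analyzing an algorithm is that weights do vanish, and then only the inequality in \eqref{eq:kkt} is available.
\end{remark}

\subsection{Tools from probability and convex geometry}
We use three known results.

\emph{Change of measure} (see \cite{C07}). For probability measures $\rho,Q$ and a bounded measurable function $\Phi$,
\begin{equation}\label{eq:DV}
\log\int e^\Phi\dd Q\ge\int\Phi\dd\rho-\KL(\rho\|Q).
\end{equation}
The relative entropy $\KL$ is convex in $\rho$ and additive over products.

\emph{Lewis's theorem} \cite{L78}. Every $D$-dimensional subspace of $L^1(\mu)$ has a basis $\phi=(\phi_1,\dots,\phi_D)$ such that, with $\ell=(\sum_i\phi_i^2)^{1/2}$,
\begin{equation}\label{eq:lewis}
\int_{\{\ell>0\}}\frac{\phi\phi^\top}{\ell}\dd\mu=I_D,
\qquad\text{and hence}\qquad\int\ell\dd\mu=D.
\end{equation}

\emph{The Brascamp--Lieb inequality in Ball's form} \cite{B91}. If unit vectors $w_i\in\R^D$ and numbers $\beta_i>0$ satisfy $\sum_i\beta_iw_iw_i^\top=I_D$, where the sum is finite, then every integrable $F\ge0$ on $\R$ satisfies
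\begin{equation}\label{eq:BL}
\int_{\R^D}\prod_iF(a\cdot w_i)^{\beta_i}\dd a\le\Big(\int_\R F\Big)^D .
\end{equation}

\section{Acceleration of kernel herding by sampling from the negative gradient}
We first show that the familiar ways of choosing nodes do not satisfy a bound of the form \eqref{eq:intro}.

\begin{example}\label{ex:circle}
Let $\Omega$ be the unit circle in $\R^2=\mathbb C$ and $K(x,y)=1+x\cdot y$. Any three distinct points have $r(Z)=0$. The error of a convex rule is the distance between its barycenter and that of $\mu$. Let $\mu$ put mass $1-\tau$ at the point $1$ and spread mass $\tau$ uniformly. Its barycenter is $1-\tau$. Fix $n$.
\begin{enumerate}
\item[(i)] A fixed finite set $X\not\ni1$ has $e(X)>0$ for small $\tau$. Thus \eqref{eq:TT} fails without the positivity hypothesis.
\item[(ii)] With probability $(1-\tau)^n$, all of $n$ independent samples from $\mu$ equal $1$, and the error is $\tau$.
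\item[(iii)] Run the maximization rule from $x_1=\mathrm i$ with $\tau=0$. Then $x_2=e^{-\mathrm i\pi/4}$. From then on, the current rule lies on the chord joining the last two nodes, and the next node bisects the arc between them that contains $1$. Hence $x_t=\exp(-\mathrm i\pi(-1/2)^t)$, and the error never vanishes. By continuity, the error after $n$ iterations is also positive for small $\tau>0$.
\end{enumerate}
\end{example}

\subsection{New kernel herding algorithm}
Algorithm~\ref{alg} draws the next node from the region where the herding criterion is positive. By \eqref{eq:kkt}, the draw is well defined unless the rule is already exact. The idea of replacing a greedy pivot by a draw proportional to a residual is used in randomly pivoted Cholesky \cite{EM23}. Adaptive sampling of constraints goes back to Clarkson \cite{C95}.

\begin{algorithm}[ht]
\caption{Fully-corrective kernel herding with gradient sampling}\label{alg}
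\begin{algorithmic}[1]
\REQUIRE any point $x_1\in\Omega$
\STATE $X_1\leftarrow\{x_1\}$
\FOR{$t=1$ to $n-1$}
\STATE compute $\nu_{X_t}$; if $e(X_t)=0$, return $\nu_{X_t}$
\STATE draw $y_t$ from the probability measure $f_{X_t}^+\dd\mu\big/\int f_{X_t}^+\dd\mu$
\STATE $X_{t+1}\leftarrow X_t\cup\{y_t\}$
\ENDFOR
\RETURN $\nu_{X_n}$
\end{algorithmic}
\end{algorithm}

We write $e_t=e(X_t)$. This sequence is nonincreasing. For the analysis, we continue an exact run by drawing further nodes from $\mu$. Only the following properties will be used.

\begin{definition}
Let $(\mathcal F_t)_{t\ge0}$ be a filtration. Let $u_t\in\HK$ and $c_t\in\R$ be $\mathcal F_{t-1}$-measurable, let $y_t\in\Omega$ be $\mathcal F_t$-measurable, and put $f_t=u_t-c_t$. The sequence $(u_t,c_t,y_t)_{t\ge1}$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\int f_t\dd\mu\ge\|u_t\|_K^2$;
\item[(A2)] $f_t(y_i)\le0$ for all $i<t$;
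\item[(A3)] given $\mathcal F_{t-1}$, the point $y_t$ has density $\pi_t$ with respect to $\mu$, where $\pi_t=f_t^+/\int f_t^+\dd\mu$ if $u_t\ne0$, and $\pi_t=1$ otherwise.
\end{enumerate}
\end{definition}

By \eqref{eq:kkt}, Algorithm~\ref{alg} generates an admissible sequence with $u_t=\mu_K-\nu_{X_t}$ and $c_t=\langle u_t,\nu_{X_t}\rangle_K$.

\begin{remark}
Admissibility is preserved if further nodes, such as the usual maximizer, are added in each iteration. Inexact weights are also allowed. Suppose that a convex rule $\nu$ on $X_t$ has error $\tilde e$, and that its criterion $\tilde f$ is at most $\tilde e^2/2$ on $X_t$. Then $u_t=(\mu_K-\nu)/2$ and $f_t=(\tilde f-\tilde e^2/2)/2$ satisfy (A1) and (A2). If we sample from this $f_t^+$, the best iterate satisfies the bounds below up to a factor of two.
\end{remark}

\begin{remark}
If $\mu$ is an empirical measure, the draw uses the same values of $f_{X_t}$ as a maximization over its support. For general $\mu$ and a bounded kernel, we have $|f_{X_t}|\le2\kappa e_t$ and $\int f_{X_t}^+\dd\mu\ge e_t^2$. Rejection sampling from $\mu$ therefore takes at most $2\kappa/e_t$ proposals on average. This cost can be large at high accuracy, but it involves no evaluation of the integrand.
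\end{remark}

\subsection{Fully-corrective gradient approximation}\label{sec:cone}
The accelerated algorithms of \cite{TT21} fix a current rule $\nu\ne\mu_K$ and approximate $\mu_K-\nu$ by a positive combination of vertex directions. The squared approximation error proved there is $O(1/t)$ after $t$ rounds. We consider the following sampled form of their fully-corrective procedure.

Let $d_0=0$, and let $d_t$ be the projection of $\mu_K-\nu$ onto $\operatorname{cone}\{K(y_i,\cdot)-\nu:i\le t\}$. Put
\[
u_t=\mu_K-\nu-d_{t-1},\qquad f_t(x)=\langle u_t,K(x,\cdot)-\nu\rangle_K,
\]
and draw $y_t$ as in (A3). The optimality conditions for a projection onto a cone give (A2) and $\langle u_t,d_{t-1}\rangle_K=0$. Hence $\int f_t\dd\mu=\langle u_t,\mu_K-\nu\rangle_K=\|u_t\|_K^2$, and the sequence is admissible. The norms $\|u_t\|_K$ are nonincreasing. The angle $\theta_t$ between $d_t$ and the negative gradient satisfies $\sin\theta_t=\|u_{t+1}\|_K/\|\mu_K-\nu\|_K$.

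\section{Theoretical analysis of the sampled fully-corrective rules}
\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every admissible sequence and all integers $m\ge1$ and $n\ge Cm$,
\[
\Prob\Big(\min_{t\le n}\|u_t\|_K>\frac{R_m}{\sqrt m}\Big)\le2e^{-n/16}.
\]
In particular, Algorithm~\ref{alg} and the procedure of Section~\ref{sec:cone} satisfy, respectively,
\[
e_n\le\frac{R_m}{\sqrt m}
\qquad\text{and}\qquad
\|\mu_K-\nu-d_n\|_K\le\frac{R_m}{\sqrt m},
\]
each with probability at least $1-2e^{-n/16}$.
\end{theorem}

The proof studies the accumulated sampling density. Let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean one, independent of the filtration, and set
\[
G_0=0,\qquad G_t=\sum_{i\le t}\xi_i\pi_i .
\]
This is the soft local time of Popov and Teixeira \cite{PT15}. By (A2), it stops growing at a point once that point has been selected. A function lying slightly below $G_n$ therefore has a large integral, although it is below $G_t(y_t)$ at every node $y_t$. Lemma~\ref{lem:mart} shows that this is exponentially unlikely for a function fixed in advance. Lemma~\ref{lem:sketch} shows that choosing the function afterwards costs only $O(m)$ in relative entropy.

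\begin{lemma}\label{lem:mart}
For a fixed measurable function $b:\Omega\to\R$, define
\[
N(b)=\#\{t\le n:G_t(y_t)<b(y_t)\},\qquad
M(b)=2^{-N(b)}\exp\Big(\frac12\int\min\{b^+,G_n\}\dd\mu\Big).
\]
Then $\E M(b)=1$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{t-1}$ and $\xi_1,\dots,\xi_{t-1}$. For $s\ge0$, put
\[
a(s)=\int\pi_t\,\mathbf 1\{G_{t-1}+s\pi_t<b\}\dd\mu\in[0,1],
\qquad A(s)=\int_0^sa(s')\dd s'.
\]
By Tonelli's theorem,
\[
A(\xi_t)=\int\big(\min\{b^+,G_t\}-\min\{b^+,G_{t-1}\}\big)\dd\mu .
\]
Thus $M(b)$ is the product over $t\le n$ of the factors $e^{A(\xi_t)/2}\,2^{-\mathbf 1\{G_t(y_t)<b(y_t)\}}$. Given also $\xi_t=s$, the event $G_t(y_t)<b(y_t)$ has probability $a(s)$. The conditional expectation of the $t$-th factor is therefore
\[
\int_0^\infty e^{-s+A(s)/2}\Big(1-\frac{a(s)}2\Big)\dd s
=\Big[-e^{-s+A(s)/2}\Big]_0^\infty=1 .
\]
Successive conditioning proves the claim.
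\end{proof}

\begin{lemma}\label{lem:sketch}
For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Let $m\ge1$ and $\varepsilon>R_m/\sqrt m$. Then there are a set $\Omega_0$ of full measure, a probability space $(\Theta,Q)$ and a jointly measurable real function $(\vartheta,x)\mapsto b_\vartheta(x)$ for which the following holds.

Let $v_j$ be finitely many functions, each the sum of an element $g_j\in\HK$ and a constant, such that
\begin{equation}\label{eq:budget}
\sum_j\|v_j\|_1\le1,\qquad\sum_j\|g_j\|_K\le1/\varepsilon .
\end{equation}
Put $G=\sum_jv_j^+$. Then some probability measure $\rho$ on $\Theta$ satisfies
\begin{enumerate}
\item[(i)] $\KL(\rho\|Q)\le C_\delta m$;
\item[(ii)] $\rho\{\vartheta:b_\vartheta(x)>G(x)\}\le\delta$ for every $x\in\Omega_0$;
\item[(iii)] $\iint\min\{b_\vartheta^+,G\}\dd\mu\dd\rho\ge\int G\dd\mu-6\delta$.
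\end{enumerate}
\end{lemma}

Only $\rho$ depends on the functions $v_j$, and the bounds do not depend on their number. We prove Lemma~\ref{lem:sketch} in Section~\ref{sec:sketch}. The two lemmas are combined by the PAC-Bayesian method \cite{C07}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=1/104$ and $C=\max\{8,16C_\delta\}$. Fix $\varepsilon>R_m/\sqrt m$, and let $\Omega_0$, $Q$ and $b_\vartheta$ be given by Lemma~\ref{lem:sketch}. These objects are deterministic. By Lemma~\ref{lem:mart} and Tonelli's theorem,
\[
\overline M=\int M(4n\,b_\vartheta)\dd Q(\vartheta)
\quad\text{satisfies}\quad\E\overline M=1 .
\]
Consider the independent events
\[
\mathcal B=\Big\{\min_{t\le n}\|u_t\|_K>\varepsilon\Big\},\qquad
\mathcal C=\Big\{\frac n2\le\sum_{t\le n}\xi_t\le2n\Big\}.
\]
Chebyshev's inequality gives $\Prob(\mathcal C)\ge1-4/n\ge1/2$. Almost surely, all $y_t$ belong to $\Omega_0$. Fix such an outcome in $\mathcal B\cap\mathcal C$, and for $t\le n$ define
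\[
v_t=\frac{\xi_t\,f_t}{4n\int f_t^+\dd\mu},\qquad
g_t=\frac{\xi_t\,u_t}{4n\int f_t^+\dd\mu}.
\]
By (A1), we have $\|f_t\|_1\le2\int f_t^+\dd\mu$ and $\int f_t^+\dd\mu\ge\|u_t\|_K^2\ge\varepsilon\|u_t\|_K$. Hence \eqref{eq:budget} holds. Moreover, $G=\sum_tv_t^+=G_n/(4n)$. Let $\rho$ be the corresponding measure from Lemma~\ref{lem:sketch}.

By (A2), $\pi_j(y_t)=0$ whenever $t<j\le n$. Consequently,
\[
G_t(y_t)=G_n(y_t)=4n\,G(y_t)\qquad(t\le n).
\]
Property (ii), applied at each $y_t$, now gives $\int N(4nb_\vartheta)\dd\rho\le\delta n$. Since $\int G_n\dd\mu=\sum_t\xi_t\ge n/2$, property (iii) gives
\[
\int\log M(4nb_\vartheta)\dd\rho
\ge\frac12\Big(\frac n2-24\delta n\Big)-\delta n\log2
\ge\frac n4-13\delta n=\frac n8 .
\]
For the fixed outcome, $\log M(4nb_\vartheta)$ is a bounded function of $\vartheta$. By \eqref{eq:DV} and (i),
\[
\log\overline M\ge\frac n8-C_\delta m\ge\frac n{16}.
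\]
Markov's inequality therefore yields
\[
\tfrac12\Prob(\mathcal B)\le\Prob(\mathcal B\cap\mathcal C)
\le\Prob(\overline M\ge e^{n/16})\le e^{-n/16}.
\]
Letting $\varepsilon$ decrease to $R_m/\sqrt m$ proves the first assertion. The other two follow because $\|u_t\|_K$ is nonincreasing for both procedures.
\end{proof}

\subsection{Approximation of the accumulated density}\label{sec:sketch}
We prepare the proof of Lemma~\ref{lem:sketch} with two estimates.

\begin{lemma}\label{lem:space}
If $\varepsilon>R_m/\sqrt m$, there is a subspace $U\subset\HK$ with $\dim U\le2m$ such that
\[
\int P_U\dd\mu\le\varepsilon\sqrt m,\qquad
\|q\|_1\le\varepsilon\|q\|_K\quad(q\perp U).
\]
\end{lemma}

\begin{proof}
Choose $U_0$ of dimension at most $m$ with $T=\int P\dd\mu\le\varepsilon\sqrt m$, where $P=P_{U_0}$. Every $q\in U_0^\perp$ vanishes on $\{P=0\}$. The quadratic form $q\mapsto\int_{\{P>0\}}q^2/P\dd\mu$ on $U_0^\perp$ has trace $T$. Obtain $U$ by adding its first $m$ eigenvectors to $U_0$, or all of $U_0^\perp$ if that space has smaller dimension. Then $P_U\le P$. For $q\perp U$, the Cauchy--Schwarz inequality gives
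\[
\|q\|_1^2\le T\int_{\{P>0\}}\frac{q^2}{P}\dd\mu\le\frac{T^2}{m}\|q\|_K^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:volume}
Let $\phi$ and $\ell$ satisfy \eqref{eq:lewis}, with $\ell>0$ almost everywhere, and define
\[
\Lambda(a)=\int\ell\,\log\Big(1+\frac{|a\cdot\phi|}{\ell}\Big)\dd\mu\qquad(a\in\R^D).
\]
Then $e^{-2\Lambda}$ is integrable, and the probability measure $Q_1$ with density proportional to it satisfies
\[
\KL\big(\mathcal N(a,I_D)\,\|\,Q_1\big)\le D+2\Lambda(a)\qquad(a\in\R^D).
\]
\end{lemma}

Lemma~\ref{lem:volume} is a consequence of \eqref{eq:BL} and is proved in Appendix~\ref{app}. The remaining ingredient is Indyk's idea of estimating an $\ell_1$ norm from quantiles of Cauchy sums \cite{I06}. Recall that if $\chi,\chi_1,\chi_2,\dots$ are independent standard Cauchy variables, then $\sum_j\alpha_j\chi_j$ has the law of $\chi\sum_j|\alpha_j|$.

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
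\emph{Step 1: constants.}
Choose integers $1\le k_0\le k$ such that the $k_0$-th smallest of $k$ independent standard Cauchy variables lies in $[1-2\delta,1]$ with probability at least $1-\delta/4$. This is possible by the law of large numbers, with $k_0/k$ close to $\Prob(\chi\le1-\delta)$. Choose $\eta>0$ with $k\eta^2/\delta^2\le\delta/4$, and put $L=4k$. These constants depend only on $\delta$.

\emph{Step 2: construction of $Q$ and $b_\vartheta$.}
Take $U$ from Lemma~\ref{lem:space} and let $E=U+\R\mathbf 1$. The elements of $E$ that vanish almost everywhere form a finite-dimensional space, so they all vanish on one set $\Omega_0$ of full measure. We restrict all functions to $\Omega_0$, and set $b_\vartheta=0$ outside it. Then $E$ is a subspace of $L^1(\mu)$ of dimension $D$, with $1\le D\le3m$. Let $\phi$ be a basis of $E$ satisfying \eqref{eq:lewis}. Since $\mathbf 1\in E$, we have $\ell>0$ on $\Omega_0$.

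Let $(\psi_i)$ be an orthonormal basis of $U^\perp$. For $a\in\R^D$ and a real sequence $z=(z_i)$, put
\[
Y_{a,z}(x)=\frac\eta D\,a\cdot\phi(x)+\frac{\eta}{\varepsilon\sqrt m}\sum_iz_i\psi_i(x),
\qquad
\sigma(x)=\frac{\ell(x)}D+\frac{P_U(x)}{\varepsilon\sqrt m},
\]
where a divergent series is replaced by zero. Note that $\int\sigma\dd\mu\le2$. Let $Q_0$ be the law of $(a,z)$ when $a$ has law $Q_1$, each $z_i$ is standard normal, and all are independent. Let $Q=Q_0^{\otimes k}$. For $\vartheta=(\vartheta_1,\dots,\vartheta_k)$, define
\[
b_\vartheta(x)=\big(\text{the $k_0$-th smallest of }Y_{\vartheta_1}(x),\dots,Y_{\vartheta_k}(x)\big)-\delta\sigma(x).
\]

For $p\in E$ and $q\in U^\perp$, define coordinates by $p=(\eta/D)\,a(p)\cdot\phi$ and $z_i(q)=(\varepsilon\sqrt m/\eta)\langle q,\psi_i\rangle_K$. Let $\gamma_{p,q}$ be the law obtained by adding independent standard normal noise to every coordinate of $(a(p),z(q))$. Under $\gamma_{p,q}$, for each $x\in\Omega_0$, the series converges almost surely and
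\begin{equation}\label{eq:noise}
Y_{a,z}(x)-p(x)-q(x)\ \text{ is centered normal with variance at most }\eta^2\sigma(x)^2 .
\end{equation}
By Lemma~\ref{lem:volume} and the formula for the relative entropy of a Gaussian shift,
\begin{equation}\label{eq:klone}
\KL(\gamma_{p,q}\|Q_0)\le D+2\Lambda(a(p))+\frac{\varepsilon^2m}{2\eta^2}\|q\|_K^2 .
\end{equation}

\emph{Step 3: Cauchy sums.}
Now let the functions $v_j$ be given. Write $v_j=p_j+q_j$, where $q_j$ is the projection of $g_j$ onto $U^\perp$ and $p_j\in E$. By \eqref{eq:budget} and Lemma~\ref{lem:space},
\[
\sum_j\|q_j\|_K\le1/\varepsilon,\qquad\sum_j\|p_j\|_1\le2 .
\]
With independent standard Cauchy variables $\chi_j$, put
\[
\bar p=\sum_j\frac{1+\chi_j}2\,p_j,\qquad\bar q=\sum_j\frac{1+\chi_j}2\,q_j,\qquad B=\sum_j|v_j| .
\]
Since $G=\frac12(\sum_jv_j+B)$, for each $x\in\Omega_0$,
\begin{equation}\label{eq:law}
\bar p(x)+\bar q(x)\ \text{ has the law of }\ G(x)+\tfrac12(\chi-1)B(x).
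\end{equation}

We bound the two random terms that $(\bar p,\bar q)$ contributes to \eqref{eq:klone}. For each $x$, the variable $|\bar p(x)|$ is stochastically dominated by $(1+|\chi|)\sum_j|p_j(x)|$. Apply the inequality
\[
\log\big(1+(1+|\chi|)y\big)\le\log(1+|\chi|)+y
\]
with $y=D\sum_j|p_j(x)|/(\eta\ell(x))$. Multiplying by $\ell(x)$ and integrating gives
\begin{equation}\label{eq:head}
\E\,\Lambda(a(\bar p))\le D\big(c_0+2/\eta\big),\qquad c_0=\E\log(1+|\chi|)<\infty .
\end{equation}

Next, put $s_j=\varepsilon\|q_j\|_K$, so that $\sum_js_j\le1$, and ignore indices with $s_j=0$. Let $\chi_j'=\chi_j\mathbf 1\{s_j|\chi_j|\le L\}$. The Cauchy density gives $\Prob(\chi_j'\ne\chi_j)\le s_j/L$ and $\E(\chi_j')^2\le L/s_j$. The variables $\chi_j'$ are independent and symmetric, so $\E\|\varepsilon\sum_j\chi_j'q_j\|_K^2\le L$. A union bound and Markov's inequality show that $\varepsilon\|\sum_j\chi_jq_j\|_K\le L$ with probability at least $1-2/L$. On this event, $\varepsilon\|\bar q\|_K\le(1+L)/2\le L$. Thus
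\begin{equation}\label{eq:tail}
\Prob(\varepsilon\|\bar q\|_K>L)\le2/L .
\end{equation}

\emph{Step 4: construction of $\rho$.}
Take $k$ independent copies $(\bar p^{(i)},\bar q^{(i)})$ of $(\bar p,\bar q)$. Given these, draw $\vartheta_i$ from $\gamma_{\bar p^{(i)},\bar q^{(i)}}$, independently for $i\le k$. Let $\mathcal A$ be the event that $\varepsilon\|\bar q^{(i)}\|_K\le L$ for all $i$. By \eqref{eq:tail}, $\Prob(\mathcal A)\ge1/2$. We define $\rho$ as the law of $\vartheta$ conditional on $\mathcal A$.

Conditioning on $\mathcal A$ at most doubles the expectation of a nonnegative variable. The measure $\rho$ is a mixture of products of measures $\gamma_{p,q}$. Convexity and additivity of relative entropy, together with \eqref{eq:klone} and \eqref{eq:head}, give
\[
\KL(\rho\|Q)\le k\Big(D+4D\big(c_0+2/\eta\big)+\frac{L^2m}{2\eta^2}\Big).
\]
Since $D\le3m$, this proves (i).

\emph{Step 5: accuracy.}
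Fix $x\in\Omega_0$, and first consider the experiment of Step 4 without conditioning. By \eqref{eq:law} and Step 1, the $k_0$-th smallest of the values $\bar p^{(i)}(x)+\bar q^{(i)}(x)$ lies in $[G(x)-\delta B(x),G(x)]$ with probability at least $1-\delta/4$. By \eqref{eq:noise} and Chebyshev's inequality, all $k$ noise terms have modulus at most $\delta\sigma(x)$ with probability at least $1-\delta/4$. An order statistic changes by no more than the largest change in its arguments. When both events occur, we therefore have
\begin{equation}\label{eq:sandwich}
G(x)-\delta B(x)-2\delta\sigma(x)\le b_\vartheta(x)\le G(x).
\end{equation}
After conditioning on $\mathcal A$, the probability that \eqref{eq:sandwich} fails is at most $\delta$. This proves (ii), and it also gives
\[
\int\min\{b_\vartheta^+(x),G(x)\}\dd\rho\ge(1-\delta)G(x)-\delta B(x)-2\delta\sigma(x).
\]
Integrating over $x$, with $\int G\dd\mu\le\int B\dd\mu\le1$ and $\int\sigma\dd\mu\le2$, proves (iii).
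\end{proof}

\subsection{Convergence rates and their optimality}
In this subsection, $n\ge2C$ and $m=\lfloor n/C\rfloor$. Each upper bound on $e_n$ holds with probability at least $1-2e^{-n/16}$. By the Borel--Cantelli lemma, it also holds almost surely for all large $n$. Theorem~\ref{thm:main}, (R1) and (R2) give the following.

\begin{corollary}\label{cor:general}
Algorithm~\ref{alg} has these properties.
\begin{enumerate}
\item[(a)] $e_n\le m^{-1/2}\inf_{|Z|\le m}r(Z)$.
\item[(b)] If $\int K(x,x)\dd\mu<\infty$, then $e_n\le(m^{-1}\sum_{j>m}\lambda_j)^{1/2}$.
\item[(c)] If $\dim\HK\le m$, then $e_n=0$.
\end{enumerate}
Moreover, since $R_m\to0$, we always have $e_n=o(n^{-1/2})$ almost surely.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} is sharp up to constants. Let $\mu$ be uniform on $J$ points, and let the kernel matrix be the identity. Any rule with $n\le J$ nodes and real weights has error at least $\sqrt{J-n}/J$. For $J=2n$, this is $1/(2\sqrt n)$ while $R_m\le1$, so the order $m^{-1/2}$ cannot be improved. For $J=m$, we have $R_m=0$, so $n\ge m$ is necessary. In the latter example, independent and identically distributed nodes need order $m\log m$ draws to give an exact rule, as noted in \cite{NSU26}.
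\end{remark}

\subsubsection*{Mat\'ern kernel case}
\begin{corollary}
Let $\Omega\subset\R^d$ be compact and $s>d/2$. Suppose that $\HK$ is norm-equivalent to the restriction of $H^s(\R^d)$ to $\Omega$. Suppose also that, for some $\alpha\in(0,d]$, the support of $\mu$ can be covered by $O(h^{-\alpha})$ cubes of side $h$ for $0<h\le1$. Then
\[
e_n=O\big(n^{-1/2-(s-d/2)/\alpha}\big).
\]
In particular, $e_n=O(n^{-s/d})$ uniformly over all probability measures on $\Omega$. If every ball of radius $h\le1$ centered in the support has measure comparable to $h^\alpha$, then no rules with $n$ nodes and real weights have a better order than $n^{-1/2-(s-d/2)/\alpha}$.
\end{corollary}

\begin{proof}
Extend $f\in\HK$ to $H^s(\R^d)$ with minimal norm. This is a bounded linear operation. Let $f_h$ be the part of the extension with frequencies of modulus at most $1/h$, and put $J=\lceil s\rceil$. The Cauchy--Schwarz inequality in frequency space gives
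\[
\|f-f_h\|_\infty\lesssim h^{s-d/2}\|f\|_K,\qquad
\|\nabla^Jf_h\|_\infty\lesssim h^{s-d/2-J}\|f\|_K .
\]
Require all derivatives of $f_h$ of order less than $J$ to vanish at the centers of the cubes. These are $O(h^{-\alpha})$ bounded linear conditions on $f$. By Taylor's theorem, they imply $|f|\lesssim h^{s-d/2}\|f\|_K$ on the support. Taking for $U$ the span of their representers gives $R_m\lesssim m^{-(s-d/2)/\alpha}$, and Theorem~\ref{thm:main} applies. The choice $\alpha=d$ is always available.

For the lower bound we use the standard bump construction. With $h=cn^{-1/\alpha}$ and $c$ small, the support contains $2n$ points at mutual distance at least $4h$. Among the open balls of radius $2h$ around them, choose $n$ that contain no node. On each, place a rescaled copy of a fixed smooth nonnegative bump, equal to one on the concentric ball of radius $h$. The sum vanishes at the nodes and has integral $\gtrsim1$. Interpolation between $L^2$ and $H^J$ shows that its $H^s$ norm is $O(\sqrt n\,h^{d/2-s})$. Dividing by this norm gives the claim.
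\end{proof}

\subsubsection*{Gaussian kernel case}
Let $K(x,y)=\exp(-|x-y|^2)$, and let $\Omega$ lie in the ball of radius $\varrho$ about the origin. In the expansion
\[
K(x,y)=e^{-|x|^2-|y|^2}\sum_{j\ge0}\frac{(2x\cdot y)^j}{j!},
\]
the terms with $j<J$ form a kernel of rank at most $J^d$. On the diagonal, the remaining terms sum to at most $(2\varrho^2)^J/J!$. By (R3), there is $c>0$ such that
\[
e_n=O\big(\exp(-c\,n^{1/d}\log n)\big),
\]
uniformly over all probability measures on $\Omega$.

\subsubsection*{Kernels of mixed smoothness}
On the $d$-dimensional torus, let
\[
K(x,y)=\sum_{k\in\mathbb Z^d}\prod_{i=1}^d(1+k_i^2)^{-s}\cos\big(2\pi k\cdot(x-y)\big),\qquad s>1/2 .
\]
The $j$-th largest coefficient is $O(j^{-2s}(\log j)^{2s(d-1)})$; see \cite{DTU18}. Each term is a positive semidefinite kernel of rank at most two with constant diagonal. Thus (R3) gives
\[
e_n=O\big(n^{-s}(\log n)^{s(d-1)}\big)
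\]
for every probability measure. For Lebesgue measure and $d\ge2$, special constructions achieve a smaller power of the logarithm \cite{DTU18}.

\section{Conclusion}
We analyzed fully-corrective kernel herding with nodes sampled from the positive part of the herding criterion. After $O(m)$ iterations, its error is at most the best $m$-point interpolation error divided by $\sqrt m$. For this selection rule, the result gives both the sharper rate and the algorithm-dependent analysis sought in \cite{TT21}. It needs no regularity of the target measure and no positivity of the individual weights.

\subsection*{Future work}
\begin{itemize}
\item A moderate value of $C$ remains to be found. This matters most when $R_m$ decays exponentially, because $C$ then enters the exponent.
\item Our bounds count iterations and nodes. For continuous targets, it would be useful to sample from the herding criterion faster than by rejection.
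\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:volume}}\label{app}
The combination of a Lewis basis with the Brascamp--Lieb inequality is due to Ball \cite{B91}. We need a simple case of the continuous form of the inequality \cite{B04}, which we derive from \eqref{eq:BL}.

Let $\beta$ be the image of the measure $\ell\dd\mu$ under the map $x\mapsto\phi(x)/\ell(x)$. It is a measure on the unit sphere, and \eqref{eq:lewis} gives
\[
\int ww^\top\dd\beta(w)=I_D,\qquad\Lambda(a)=\int\log(1+|a\cdot w|)\dd\beta(w).
\]
Partition the sphere into finitely many Borel sets $S$ of diameter at most $1/j$. For each $S$, the matrix $\int_Sww^\top\dd\beta$ lies in $\beta(S)$ times the compact convex set $\operatorname{conv}\{ww^\top:w\in\overline S\}$. We may therefore replace $\beta|_S$ by a finitely supported measure on $\overline S$ with the same mass and second moments. The resulting measures $\beta_j$ satisfy $\int ww^\top\dd\beta_j=I_D$ and converge weakly to $\beta$.

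Apply \eqref{eq:BL} to $\beta_j$ with $F(t)=(1+|t|)^{-2}$, whose integral is $2$. Fatou's lemma gives
\[
0<\int_{\R^D}e^{-2\Lambda(a)}\dd a\le2^D .
\]
Let $\zeta$ be a standard normal vector in $\R^D$. The function $\Lambda$ is subadditive, and Jensen's inequality gives $\E\Lambda(\zeta)\le D\log2$. Therefore,
\begin{align*}
\KL\big(\mathcal N(a,I_D)\|Q_1\big)
&=-\frac D2\log(2\pi e)+\log\int_{\R^D} e^{-2\Lambda}+2\,\E\Lambda(a+\zeta)\\
&\le D\Big(3\log2-\frac12\log(2\pi e)\Big)+2\Lambda(a)\le D+2\Lambda(a).
\end{align*}
This proves the lemma. \qed

\end{document}
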